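\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\strip}{\mathcal{S}}

\begin{document}

\title{Learning quantum Hamiltonians at any temperature in polynomial time with Green's formula and one bit per copy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task of recovering a local quantum Hamiltonian from copies of its Gibbs state.
Wodecki and Marecek [arXiv:2402.05552], building on Bakshi et al.\ [arXiv:2310.02243], state that polynomial time suffices at any fixed temperature on dual interaction graphs of bounded degree, subject to an assumption on bit complexity.
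We give a short, self-contained proof that needs no such assumption.
Its core is one matrix inequality, obtained from Green's formula on a strip and the Cauchy--Schwarz inequality.
The inequality lets a quantum circuit extract from each copy one bit, which tells us in which direction to move one coefficient.
For $m$ terms, inverse temperature $\beta$ and accuracy $\eps$, we use $e^{O(\beta)}m^4/(\beta\eps)^2$ copies, up to logarithmic factors.
The proof involves no polynomial approximation of the exponential, sum-of-squares relaxation, Gibbs sampler or Lieb--Robinson bound.
\end{abstract}

\section{Introduction}

A basic inverse problem of quantum statistical mechanics is to find the coefficients of a local Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$ from copies of the state $\rho\propto e^{-\beta H}$.
Anshu et al.\ \cite{AAKS} proved that polynomially many copies suffice on lattices, and Haah et al.\ \cite{HKT} found an efficient algorithm at high temperature.
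Bakshi et al.\ \cite{BLMT} reached polynomial time at every fixed temperature and on every graph of bounded degree.
They combine a flat polynomial approximation of the exponential, a calculus of nested commutators and a sum-of-squares (SOS) proof of identifiability.
Wodecki and Marecek \cite{WM} proposed a Chebyshev version of the approximation.
They also pointed out that SOS relaxations may have large bit complexity \cite{OD}, and their run-time theorem \cite[Theorem 14]{WM} is conditional on a bound for it.
Narayanan \cite{Nar} lowered the degree of the approximation, which gives complexity $\poly(m,\eps^{-O(\beta^2)})$.

A second line of work replaces SOS by measurements that involve the dynamics of a guessed Hamiltonian.
Chen et al.\ \cite{CAN} obtained nearly optimal bounds in this way on lattices, but on general graphs of bounded degree their cost is exponential in $\poly(1/\eps)$.
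Bergamaschi \cite{Ber} proposed to test whether $\rho$ is stationary under the Gibbs sampler \cite{CKG} of the guess.
Yang \cite{Yang}, whose work is the closest to ours, proved that the residuals of this test point towards the true coefficients, and followed them by projected stochastic gradient descent.
That proof takes the Fisher information formula of \cite{BCV} for the sampler, and compares a filtered Pauli matrix with the unfiltered one through Lieb--Robinson bounds.
The learning theorems of \cite{Ber,Yang} are for lattices, where they need only logarithmically many copies in $m$.

In this paper, we prove the run-time theorem of \cite{WM} for all graphs of bounded degree, unconditionally and with smaller bounds (Theorem \ref{thm:main}).
We keep Yang's outer scheme of stochastic descent followed by a median.
The new ingredient is Theorem \ref{thm:green}, an inequality for arbitrary Hermitian matrices.
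In its proof, Green's formula replaces the sampler and its Fisher information, and the filter is inverted exactly, so that no filtering error has to be localized.
The graph then enters only through counts of neighbouring terms.
As in \cite{CAN,Ber,Yang}, each copy is processed by a quantum circuit, and time counts both gates and classical operations.
The algorithms of \cite{BLMT,WM,Nar} need only Pauli measurements; this is not part of the statement of \cite[Theorem 14]{WM}, and we do not claim it.

\section{A Test for the Coefficients Using Green's Formula}

Our aim is a measurement that, on average, points from the unknown vector $\lambda\in[-1,1]^m$ towards the current guess.
The following is a one-bit form of the radial coercivity of \cite{Yang}.

\begin{definition}\label{def:test}
A $(\kappa,\eta)$-test is a procedure that takes a guess $x\in[-1,1]^m$ and one copy of $\rho$, and returns a random index $a\in\{1,\dots,m\}$ and a random sign $\xi\in\{-1,1\}$ such that
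\begin{equation}\label{eq:test}
\E\left[\xi\,(x_a-\lambda_a)\right]\ge\kappa\|x-\lambda\|_2^2-\eta .
\end{equation}
\end{definition}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Properties of Two Weights and Two Random Times}

We first collect the scalar facts that we need.
Write $z=s+it$, let $\strip=\{z:|s|\le1\}$, and let $\iint$ denote the integral over $\strip$ with respect to $ds\,dt$. Put
\[
g(z)=\frac1{4-z^2},\qquad u(z)=\frac14e^{-|t|}\,(1-is\sgn t).
\]

\begin{theorem}\label{thm:weights}
We have $\re g>0$ on $\strip$, and
\begin{equation}\label{eq:weights}
\iint\frac{|u|^2}{\re g}\le1,\qquad
\iint u(z)\,e^{\nu z}=\frac{\cosh\nu}{1+\nu^2}\quad\text{for all }\nu\in\mathbb R.
\end{equation}
\end{theorem}

\begin{proof}
By partial fractions, and since $2\pm s\ge1$,
\[
\re g(z)=\frac14\sum_\pm\frac{2\pm s}{(2\pm s)^2+t^2}
\ge\frac14\sum_\pm\frac1{(2\pm s)(1+t^2)}\ge\frac1{4(1+t^2)} .
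\]
So the first integral is at most
$\frac14\int_{-1}^1(1+s^2)\,ds\int_{\mathbb R}e^{-2|t|}(1+t^2)\,dt=\frac14\cdot\frac83\cdot\frac32=1$.
In the second, integration over $t$ gives $(1+s\nu)e^{s\nu}/(2+2\nu^2)$, and $(1+s\nu)e^{s\nu}=\partial_s(se^{s\nu})$.
\end{proof}

Let $\tau=2Y/(\pi r)$, where $Y$ has density $e^{-|y|}/2$ and, independently, $r$ takes each odd positive value with probability $8/(\pi r)^2$.
Let $\sigma$ have density $\frac3{2\pi}(\sin y/y)^4$.
Up to scaling, the law of $\tau$ is the kernel of quantum belief propagation \cite{Has}, and that of $\sigma$ is Jackson's kernel.

\begin{theorem}\label{thm:times}
For real $\nu$, we have $\tanh\nu=\nu\,\E e^{i\tau\nu}$.
Moreover, $\E|\sigma|\le1$, and $\E e^{i\sigma\nu}=0$ if $|\nu|>4$.
\end{theorem}

\begin{proof}
Since $\E e^{iY\nu}=1/(1+\nu^2)$, we get $\nu\,\E e^{i\tau\nu}=\sum_{r\text{ odd}}8\nu/(\pi^2r^2+4\nu^2)$, which is the partial fraction expansion of $\tanh\nu$.
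Next, $\E\sigma^2=\frac3{2\pi}\int_{\mathbb R}y^{-2}\sin^4y\,dy=\frac34$.
Finally, the Fourier transform of $(\sin y/y)^4$ is a multiple of the fourfold convolution of the indicator of $[-1,1]$.
\end{proof}

\subsection{A Matrix Inequality Using Green's Formula on a Strip}

In this subsection, $K_*$, $K$ and $A$ are arbitrary Hermitian matrices of the same size, and $\rho=e^{-4K_*}/\Tr e^{-4K_*}$.
We think of $K$ as a guess for $K_*$.
Matrix entries refer to an orthonormal eigenbasis of $\rho$, with eigenvalues $p_i$.
The map $\X=[K,\cdot\,]$ is self-adjoint for the Frobenius inner product, so functions of $\X$ are defined, and $e^{z\X}O=e^{zK}Oe^{-zK}$.

\begin{definition}\label{def:residual}
For real $t$, let $L_t=e^{it\X}(1-\tanh\X)(1+\X^2)A$. For a matrix $O$, let
\[
\ell(O)=\re\int_{\mathbb R}g(-1+it)\Tr\left(\rho L_t^\dagger[L_t,O]\right)dt,
\qquad
\|O\|_\rho^2=\sum_{i,j}\min(p_i,p_j)\,|O_{ij}|^2 .
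\]
\end{definition}

Note that $\ell(O)$ is real-linear in $O$, and that it is the expectation in $\rho$ of an observable built from $K$, $A$ and $O$ alone.

\begin{theorem}\label{thm:green}
The error $D=K-K_*$ satisfies $\ell(D)\ge\|[D,A]\|_\rho^2$.
\end{theorem}

\begin{proof}
Consider the entire functions
\[
B(z)=e^{z\X}\frac{1+\X^2}{\cosh\X}A,\qquad F(z)=\rho^{(1+z)/4}B(z)\,\rho^{(1-z)/4}.
\]
Their entries are finite linear combinations of exponentials $e^{\omega z}$ with real $\omega$, so they and their derivatives are bounded on $\strip$.
We have $B'=[K,B]$, and $\frac14\ln\rho$ equals $-K_*$ plus a scalar. Hence
\begin{equation}\label{eq:derivative}
F'(z)=\rho^{(1+z)/4}\,[D,B(z)]\,\rho^{(1-z)/4}.
\end{equation}
We show that
\begin{equation}\label{eq:energy}
\ell(D)=\iint\re g\;\|F'\|_F^2\ \ge\ \|[D,A]\|_\rho^2 .
\end{equation}

For the equality, put $\Phi=g\Tr(F^\dagger F')$.
As $g$ and $F'$ are holomorphic and $F^\dagger$ is antiholomorphic, $(\partial_s+i\partial_t)\Phi=2g\|F'\|_F^2$.
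Both $\Phi$ and its first derivatives are $O(1/(1+t^2))$ on $\strip$, so integration gives Green's formula
\begin{equation}\label{eq:green}
\int_{\mathbb R}\left(\Phi(1+it)-\Phi(-1+it)\right)dt=2\iint g\,\|F'\|_F^2 .
\end{equation}
From $(\X O)^\dagger=-\X(O^\dagger)$ we get $B(z)^\dagger=B(-\bar z)$.
Therefore $F(z)^\dagger=F(-\bar z)$ and $F'(z)^\dagger=-F'(-\bar z)$, which yields $\Phi(1+it)=-\overline{\Phi(-1+it)}$.
On the left edge of the strip, $B(-1+it)=L_t$, and the powers of $\rho$ combine to give
\[
\Phi(-1+it)=g(-1+it)\Tr\left(\rho L_t^\dagger[D,L_t]\right).
\]
Thus the left side of \eqref{eq:green} is $2\ell(D)$, and taking real parts proves the equality.

For the inequality, the identity in \eqref{eq:weights} says that $A=\iint u(z)B(z)$.
On $\strip$, we have $|p_i^{(1+z)/4}p_j^{(1-z)/4}|\ge\min(p_i,p_j)^{1/2}$.
By \eqref{eq:derivative}, the Cauchy--Schwarz inequality and the bound in \eqref{eq:weights},
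\[
\min(p_i,p_j)\,\left|[D,A]_{ij}\right|^2
\le\left(\iint|u|\,|F'_{ij}|\right)^2\le\iint\re g\;|F'_{ij}|^2 .
\]
Summing over $i$ and $j$ completes the proof.
\end{proof}

The equality in \eqref{eq:energy} is an analogue of the identity between entropy production and Fisher information in \cite{BCV}.
The factor $1-\tanh\X$ is a Glauber filter; Ji and Wang \cite{JW} also use the fact that such a filter can be undone.
The additional factor $1+\X^2$ is what allows us to undo it with a square-integrable weight $u$.

\subsection{Local Hamiltonians and Their Commutators}

Let $E_1,\dots,E_m$ be known, distinct, non-identity Pauli strings (tensor products of Pauli matrices) on $n$ qubits, each acting on at most $k$ of them.
For an unknown $\lambda\in[-1,1]^m$ and a known $\beta>0$, let
\begin{equation}\label{eq:setting}
H=\sum_{a=1}^m\lambda_aE_a,\qquad\rho=\frac{e^{-\beta H}}{\Tr e^{-\beta H}} .
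\end{equation}

\begin{definition}
The dual interaction graph $G$ joins two distinct indices $a,b$ when the supports of $E_a$ and $E_b$ intersect.
We write $\Delta$ for one plus its maximum degree, and put
\[
\Omega=32\beta\Delta^3,\qquad\Gamma=(1+\beta\Delta)^3,\qquad\kappa=\frac{\beta e^{-\Omega}}{16\pi\Gamma^2m^2}<1 .
\]
\end{definition}

Thus the support of each term meets at most $\Delta$ terms, itself included.
For each $b$, fix a single-qubit Pauli matrix $A_b$ that anticommutes with $E_b$.
The next theorem shows that the norm in Theorem \ref{thm:green} detects each coefficient.
Bounds of this kind go back to \cite{AAKS}.
Our proof adapts to $\|\cdot\|_\rho$ the method of Pauli twirling and frequency cutoff, cf.\ \cite[Lemma III.6]{CAN}, with a cutoff independent of $\beta$ as in \cite{Yang,JW}.

\begin{theorem}\label{thm:local}
For all $v\in\mathbb R^m$ and all $b$, the matrix $O=[\sum_av_aE_a,A_b]$ satisfies $\|O\|_\rho^2\ge\frac12e^{-\Omega}v_b^2$.
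\end{theorem}

\begin{proof}
We have $O=2\sum_{a\in J}v_aE_aA_b$, where $J$ indexes the terms that anticommute with $A_b$. Here $b\in J$ and $|J|\le\Delta$.
Choose $c\in J$ with $|v_c|$ largest, so that $\|O\|\le2\Delta|v_c|$.
Let $\Lambda$ be the union of the supports of the terms in $J$; it meets at most $\Delta^2$ terms.
Conjugation by a uniformly random Pauli string $Q$ on $\Lambda$ averages every non-identity string on $\Lambda$ to zero, so $\E[Q\,OA_bE_c\,Q]=2v_cI$.
For some $Q$, the unitaries $U=Q$ and $V=A_bE_cQ$ therefore satisfy
\[
|\Tr(\rho UOV)|\ge2|v_c|,\qquad\|[H,U]\|,\ \|[H,V]\|\le2\Delta^2 .
\]

Let $\tilde U=\E[e^{i\sigma H/(8\Delta^3)}Ue^{-i\sigma H/(8\Delta^3)}]$.
Then $\|\tilde U\|\le1$, and Theorem \ref{thm:times} gives $\|\tilde U-U\|\le\|[H,U]\|/(8\Delta^3)\le1/(4\Delta)$.
It also shows that $\tilde U$ connects only energies that differ by at most $32\Delta^3$, that is, $\tilde U_{ij}=0$ unless $e^{-\Omega}\le p_i/p_j\le e^\Omega$.
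Define $\tilde V$ in the same way and put $Z=\tilde V\rho\tilde U$. Then
\[
|\Tr(OZ)|\ge2|v_c|-\frac{2\|O\|}{4\Delta}\ge|v_c|\ge|v_b| .
\]
On the other hand,
\[
\|\rho^{-1/2}Z\|_F^2\le\|\rho^{-1/2}\tilde V\rho\|_F^2
=\sum_{i,j}\frac{p_j^2}{p_i}|\tilde V_{ij}|^2\le e^\Omega\Tr(\rho\tilde V^\dagger\tilde V)\le e^\Omega,
\]
and likewise $\|Z\rho^{-1/2}\|_F^2\le e^\Omega$.
By the Cauchy--Schwarz inequality,
\[
v_b^2\le|\Tr(OZ)|^2\le\|O\|_\rho^2\sum_{i,j}\left(\frac1{p_i}+\frac1{p_j}\right)|Z_{ij}|^2\le2e^\Omega\|O\|_\rho^2 .\qedhere
\]
\end{proof}

\subsection{Stochastic Descent Formulation}

Given a guess $x\in[-1,1]^m$ and an index $b$, we use Definition \ref{def:residual} with
\[
K_*=\frac\beta4H,\qquad K=\frac\beta4\sum_ax_aE_a,\qquad A=A_b,
\]
and write $\ell_b$ for the resulting functional.
To measure it, we express $L_t$ as an average of unitaries. By Theorem \ref{thm:times},
\begin{equation}\label{eq:expand}
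L_t=e^{it\X}(A+\X^2A)-\E\,e^{i(t+\tau)\X}(\X A+\X^3A).
\end{equation}
If $P$ is a product of Pauli strings, then $[E_a,P]$ is $0$ or $2E_aP$.
So $\X^jA$ is a real combination of products $E_{a_j}\cdots E_{a_1}A$, with coefficients of modulus at most $(\beta/2)^j$.
There are at most $\Delta$, $\Delta$ and $2\Delta$ choices for $a_1$, $a_2$ and $a_3$, respectively.
The moduli of all the coefficients in \eqref{eq:expand} thus sum to at most $\sum_{j=0}^3(\beta\Delta)^j\le\Gamma$.
Draw $\tau$, and select each signed term with probability equal to the modulus of its coefficient divided by $\Gamma$.
With the remaining probability, select $\pm I$ with a fair sign.
This produces a random unitary
\begin{equation}\label{eq:unitary}
U=\pm e^{i\theta K}Pe^{-i\theta K}\quad\text{with}\quad\E U=L_t/\Gamma,
\end{equation}
where $\theta\in\{t,t+\tau\}$ and $P$ is a product of at most four Pauli strings.

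Recall the Hadamard test for a unitary $W$: apply $W$ to $\rho$, controlled by a qubit in the state $|+\rangle$, and measure that qubit in the basis $|\pm\rangle$.
The outcome is a sign with mean $\re\Tr(\rho W)$.
Put
\[
w(t)=(1+t^2)\,g(-1+it)=\frac{1-it}{3-it},\qquad\text{so that}\quad\tfrac13\le|w(t)|\le1 .
\]

\begin{theorem}\label{thm:test}
The following procedure is a $(\kappa,0)$-test.
\begin{enumerate}
\item Draw independently two uniform indices $a,b$ and a time $t$ with density $1/(\pi(1+t^2))$.
\item Draw two independent unitaries $U,V$ as in \eqref{eq:unitary}. Choose $V^\dagger UE_a$ or $-V^\dagger E_aU$ by a fair coin, and multiply it by $w(t)/|w(t)|$ to obtain $W$.
\item With probability $|w(t)|$, let $\xi$ be the outcome of the Hadamard test for $W$. Otherwise, let $\xi$ be a fair sign. Return $(a,\xi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By construction, $\E[\xi\mid a,b]=\ell_b(E_a)/(2\pi\Gamma^2)$.
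Put $v=x-\lambda$, so that $D=\frac\beta4\sum_av_aE_a$.
Theorems \ref{thm:green} and \ref{thm:local} give
\[
\sum_av_a\ell_b(E_a)=\frac4\beta\,\ell_b(D)\ge\frac4\beta\|[D,A_b]\|_\rho^2\ge\frac\beta8e^{-\Omega}v_b^2 .
\]
Summing over $b$ and dividing by $2\pi\Gamma^2m^2$, we get $\E[\xi v_a]\ge\kappa\|v\|_2^2$.
\end{proof}

We can now prove the main result. The routine rounding of the test to finite precision is left to Theorem \ref{thm:bits}.

\begin{theorem}\label{thm:main}
Let $H$ and $\rho$ be as in \eqref{eq:setting}, with any $\beta>0$, and let $\eps,\delta\in(0,1)$.
There is an algorithm whose output $\widehat\lambda$ satisfies $\max_a|\widehat\lambda_a-\lambda_a|\le\eps$ with probability greater than $1-\delta$. It uses
\begin{equation}\label{eq:copies}
N=O\left(\frac{e^{76\beta\Delta^3}m^4}{\beta^2\eps^2}\,\ln\frac{2m}\eps\,\ln\frac2\delta\right)
\end{equation}
copies of $\rho$, and $(kN)^{O(1)}$ quantum gates and bit operations. The implied constants are absolute.
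\end{theorem}

\begin{proof}
Let $\eta$ be a power of two with $\kappa\eps^2/48\le\eta\le\kappa\eps^2/12$, and let $T=\lceil\ln(8m/\eps^2)/(2\eta\kappa)\rceil$.
Start from $x=0$ and repeat the following step $T$ times:
\begin{quote}
Run the $(\kappa,\eta)$-test of Theorem \ref{thm:bits} at $x$ on a fresh copy, obtaining $(a,\xi)$.
Replace $x_a$ by $x_a-\eta\xi$, clipped to $[-1,1]$.
\end{quote}
All coordinates remain multiples of $\eta$.
Let $v$ and $v'$ be the values of $x-\lambda$ before and after a step.
Clipping does not increase the distance to $\lambda$, so \eqref{eq:test} gives
\[
\E\left[\|v'\|_2^2\mid v\right]\le\|v\|_2^2-2\eta\,\E[\xi v_a\mid v]+\eta^2\le(1-2\eta\kappa)\|v\|_2^2+3\eta^2 .
\]
After $T$ steps, $\E\|v\|_2^2\le me^{-2\eta\kappa T}+3\eta/(2\kappa)\le\eps^2/4$.
By Markov's inequality, $\|v\|_2\le\eps$ with probability at least $3/4$.

Perform $\lceil8\ln(2/\delta)\rceil$ independent runs and output a coordinatewise median.
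By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta/2$, and then every median is within $\eps$ of its target.
The bound \eqref{eq:copies} follows from $T=O(\kappa^{-2}\eps^{-2}\ln(2m/\eps))$ and $e^{2\Omega}\Gamma^4\le e^{76\beta\Delta^3}$.
Since $m$, $\beta$ and $1/\eta$ are at most $T$, Theorem \ref{thm:bits} gives the bound on time.
\end{proof}

This contains \cite[Theorem 14]{WM}, which asks for $O(m^6\eps^{-\exp(C\beta)}\ln(m/\delta))$ copies and time $[m+m^{O(1)}\eps^{-\exp(C\beta)}]^E$, with $C=C(k,G)$ and $E$ independent of the size of the system.
Bounds of that form presuppose $\beta\ge\beta_0$ for a constant $\beta_0>0$, as is explicit in \cite[Theorem 1.1]{BLMT}, because at least a constant times $(\beta\eps)^{-2}$ copies are necessary \cite{HKT}.
Choose $C$ so that $e^{C\beta}\ge3+110\beta\Delta^3$ for all $\beta\ge\beta_0$.
For $\eps\le1/2$, we have $e^{76\beta\Delta^3}\le\eps^{-110\beta\Delta^3}$, and so
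\[
N=O\left(m^5\eps^{-\exp(C\beta)}\ln(2/\delta)\right).
\]
A larger $\eps$ is served by the algorithm for $\eps=1/2$.
The time has the required form with an absolute constant $E$, apart from the dependence on $\ln(1/\delta)$, which the time bound of \cite{WM} suppresses.

\subsection{The Bit Complexity of the Stochastic Descent}

For fixed $\beta$ and $\Delta$, each coordinate of each iterate has $\log_2(1/\eta)+O(1)=2\log_2(m/\eps)+O(1)$ bits.
The assumption of \cite{WM} on the bit complexity of the estimates therefore holds by construction.
It remains to implement the test.
We take $\beta,\eps,\delta$ to be rational and do not display the polynomial dependence on their length.

We use two standard facts about circuits.
The first is the product formula \cite{Trotter}: for Hermitian $h_1,\dots,h_m$ and an integer $q\ge1$,
\begin{equation}\label{eq:trotter}
\Big\|e^{i\sum_ah_a}-\Big(\prod_ae^{ih_a/q}\Big)^q\Big\|\le\frac1q\Big(\sum_a\|h_a\|\Big)^2 .
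\end{equation}
The second is the Solovay--Kitaev theorem \cite{DN}: a circuit of $R$ one- and two-qubit gates can be compiled, to error $\gamma$ and in time $\poly(R,\ln(1/\gamma))$, into a fixed universal gate set closed under inverses.

\begin{theorem}\label{thm:bits}
Let $\eta<1$ be a power of two. For guesses whose coordinates are multiples of $\eta$, there is a $(\kappa,\eta)$-test that uses $\poly(k,m,\beta,1/\eta)$ fair coins, bit operations and gates from a fixed finite set.
\end{theorem}

\begin{proof}
Let $M\ge(1+\beta)m$ be an integer. We make four changes to the test of Theorem \ref{thm:test}.
\begin{enumerate}
\item If $|t|$, or one of the values $r,|Y|$ in the two draws of $\tau$, exceeds $M$, return $\xi=1$ at once. This has probability $O(1/M)$.
\item Round $t$ and both values of $Y$ to multiples of $1/M$. Since $\|K\|\le\beta m$ and $w$ is Lipschitz, $|w(t)|W$ changes by $O((1+\beta m)/M)$ in norm.
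\item Each random choice now has $\poly(M)$ outcomes, whose probabilities are explicit expressions in $\pi$, $\exp$, $\arctan$ and square roots. Sample it with fair coins to within $1/M$ in total variation.
\item The unitary $W$ consists of a phase, $O(1)$ Pauli strings and at most four factors $e^{\pm i\theta K}$ with $|\theta|\le2M$. Apply \eqref{eq:trotter} to each of these with $q=M^5$, at an error of at most $1/M$. The Hadamard test becomes a circuit of $O(kmM^5)$ one- and two-qubit gates, which we compile to error $1/M$.
\end{enumerate}
Since $|\xi(x_a-\lambda_a)|\le2$, the left side of \eqref{eq:test} changes by $O((1+\beta m)/M)$ in total.
This is at most $\eta$ for a suitable $M=O((1+\beta)m/\eta)$, and the cost is $\poly(k,M)$.
\end{proof}

\section{Conclusions}

Learning a Hamiltonian of bounded degree at any fixed temperature reduces to two estimates.
Green's formula bounds a commutator with the error by a measurable quantity that is linear in the error, and a Pauli twirl bounds each coefficient by such a commutator.
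A random walk on a grid then finds the coefficients, with numbers of logarithmic length.
The number of copies grows as $e^{O(\beta)}\eps^{-2}$, up to logarithms, on every graph of bounded degree; at low temperature, we know of earlier efficient algorithms with this dependence for non-commuting terms only on lattices.
We have not optimized the factor $m^4$, which is far from the logarithmic dependence available there \cite{CAN,Ber,Yang}.
It would be interesting to have an equally short proof for an algorithm that measures only Pauli strings.

\begin{thebibliography}{99}

\bibitem{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, ``Sample-efficient learning of interacting quantum systems,'' \emph{Nature Physics}, vol.~17, pp.~931--935, 2021.

\bibitem{HKT} J. Haah, R. Kothari, and E. Tang, ``Optimal learning of quantum Hamiltonians from high-temperature Gibbs states,'' in \emph{FOCS}, 2022. arXiv:2108.04842.

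\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, and E. Tang, ``Learning quantum Hamiltonians at any temperature in polynomial time,'' in \emph{STOC}, 2024. arXiv:2310.02243.

\bibitem{WM} A. Wodecki and J. Marecek, ``Learning quantum Hamiltonians at any temperature in polynomial time with Chebyshev and bit complexity,'' arXiv:2402.05552, 2024.

\bibitem{OD} R. O'Donnell, ``SOS is not obviously automatizable, even approximately,'' in \emph{ITCS}, 2017.

\bibitem{Nar} S. Narayanan, ``Improved algorithms for learning quantum Hamiltonians, via flat polynomials,'' arXiv:2407.04540, 2024.

\bibitem{CAN} C.-F. Chen, A. Anshu, and Q. T. Nguyen, ``Learning quantum Gibbs states locally and efficiently,'' arXiv:2504.02706, 2025.

\bibitem{Ber} T. Bergamaschi, ``The stationarity test: a framework for learning quantum many-body systems from their thermal states,'' arXiv:2610.01074, 2026.

\bibitem{CKG} C.-F. Chen, M. J. Kastoryano, and A. Gily\'en, ``An efficient and exact noncommutative quantum Gibbs sampler,'' arXiv:2311.09207, 2023.

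\bibitem{Yang} T.-H. Yang, ``Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test,'' arXiv:2611.01520, 2026.

\bibitem{BCV} T. Bergamaschi, C.-F. Chen, and U. Vazirani, ``A structural theory of quantum metastability: Markov properties and area laws,'' arXiv:2510.08538, 2025.

\bibitem{Has} M. B. Hastings, ``Quantum belief propagation: An algorithm for thermal quantum systems,'' \emph{Physical Review B}, vol.~76, 201102, 2007.

\bibitem{JW} Z. Ji and W. Wang, ``Volume-independent strong convexity of quantum log-partition functions,'' arXiv:2612.44463.

\bibitem{Trotter} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu, ``Theory of Trotter error with commutator scaling,'' \emph{Physical Review X}, vol.~11, 011020, 2021.

\bibitem{DN} C. M. Dawson and M. A. Nielsen, ``The Solovay--Kitaev algorithm,'' \emph{Quantum Information and Computation}, vol.~6, pp.~81--95, 2006.

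\end{thebibliography}

\end{document}
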